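# Identification of Population Effects in Granger Mediation Analysis When Confounding Varies at Random across Participants

Claude

*Autonomous unpublished manuscript*

SUMMARY: Two-level Granger mediation analysis corrects for unmeasured confounding by assuming that all participants share one correlation between the mediator and outcome errors. We ask whether this correlation can instead be a random effect with an unknown distribution. We consider long series, and assume that the path coefficients, the correlation and the ratio of the error standard deviations are mutually independent. If the mediator coefficient is normal, the population direct and indirect effects are identified whenever the pair (ratio, correlation) takes at least three values. No density or moment condition on this pair is needed, and we find the identified set in all remaining cases. With at least three values, the distributions of the pair and of the coefficient are also identified, apart from one explicit family. If the coefficient has only a finite exponential moment, identification persists when an observable residual ratio is heavy-tailed, or is bounded with a non-isolated upper end point. It can fail between these regimes. We give an estimator that is consistent given a bound on the mean coefficient, and a closed-form estimator that is root-$N$ consistent under rank and moment conditions when the series are long enough.

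## 1. Introduction

Mediation analysis divides a treatment effect into a part that passes through a mediator and a part that does not. Randomizing the treatment leaves the mediator and the outcome exposed to common unmeasured causes. In the linear model of Baron and Kenny (1986), these causes appear as a correlation $\delta$ between two errors. One sample does not identify $\delta$, which is therefore usually treated as a sensitivity parameter (Imai et al., 2010).

Functional magnetic resonance imaging (fMRI) supplies a long series for each of many participants. Zhao and Luo (2014) used this structure to estimate $\delta$, and Zhao and Luo (2017) extended the idea to autoregressive errors in their Granger Mediation Analysis (GMA). Both papers let the coefficients and variances differ among participants but require a common $\delta$. The earlier paper describes this requirement as minimal. It is a demanding one, because confounders such as head motion and spontaneous brain activity differ from person to person. Example 1 below shows that a moderate violation can reverse the sign of the estimated confounding while leaving a perfect fit.

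Related methods also hold some feature of the confounding fixed. The closest is that of Klein and Vella (2010), which assumes a constant conditional correlation. Rigobon (2003) and Lewbel (2012) restrict how the error covariance changes with observed regimes or covariates, and Milunovich (2026) reviews the case of uncorrelated shocks. Fulcher et al. (2019) and Sun and Ye (2023) apply heteroskedasticity in observed variables to mediation. Kolesár et al. (2015) instead assume that direct effects are uncorrelated with first-stage effects.

Our problem is also one of deconvolution. Gassiat et al. (2022) recover a light-tailed bivariate signal from unknown noise, up to translation, under a dependence condition. In mediation analysis that translation is exactly the confounding bias. Capitao-Miniconi and Gassiat (2022) treat signals on a circle with an angular density, which here corresponds to a constant variance ratio. We know of no identification result in which the ratio and the correlation both vary with unknown distributions.

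We show that independence can replace constancy. The main tool is a characterization in the spirit of Lukacs (1955): a law on a half-plane with more than two support points cannot have independent polar coordinates about two different boundary points.

Section 2 presents the model, the theorems and the estimators. Section 3 gives examples that mark the limits of the theorems, and Section 4 discusses what remains open. Proofs are in the supplementary materials.

## 2. Model

### 2.1 *A two-level model with random confounding*

For participant $i=1,\dots,N$ and time $t=1,\dots,T$, the GMA model for treatment $Z_{it}$, mediator $M_{it}$ and outcome $R_{it}$ is

$$
M_{it}=Z_{it}A_i+E_{1it},\qquad R_{it}=Z_{it}C_i+M_{it}B_i+E_{2it}. \tag{1}
$$

The errors follow a stable, stationary vector autoregression of order $p$. Its Gaussian innovations have positive standard deviations $\sigma_{1i},\sigma_{2i}$ and correlation $\delta_i\in(-1,1)$. The treatment process has a fixed stationary ergodic law, independent of the parameters and errors, and $(Z_{it},\dots,Z_{i,t-p})$ has a finite nonsingular second moment matrix.

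Participants are independent, and their parameters are drawn from a common law, which we call a *specification*. We assume that $A_i$ and $B_i$ have finite variances and that $C_i$ is integrable. Their means are $A$, $B$ and $C$. Put

$$
\kappa_i=\sigma_{2i}/\sigma_{1i},\qquad X_i=\kappa_i\delta_i,\qquad Y_i=\kappa_i(1-\delta_i^2)^{1/2},\qquad \beta_i=B_i+X_i. \tag{2}
$$

Regress $M_{it}$ on $Z_{it}$ and $p$ lags of all three series. Then regress $R_{it}$ on the same variables and $M_{it}$. Let $\hat\beta_i$ be the coefficient of $M_{it}$ in the second regression, and let $\hat Y_i$ be the ratio of the second residual standard deviation to the first. By the ergodic theorem, $(\hat\beta_i,\hat Y_i)\to(\beta_i,Y_i)$ almost surely as $T\to\infty$. Thus $X_i$ is the confounding bias of the unadjusted analysis.

### 2.2 *Assumptions and causal interpretation*

We read (1) structurally, as do Zhao and Luo (2017). The population direct effect is $C$. The population indirect effect is either $AB$ or $\mathbb E(A_iB_i)$ (Kenny et al., 2003). In place of a common correlation we assume:

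(B1) $(A_i,B_i)$, $\kappa_i$ and $\delta_i$ are mutually independent;

(B2) $B_i$ is normal, with unknown variance, possibly zero.

Two-level GMA, with its variances regarded as random draws, is the special case of constant $\delta_i$. Taking correlations to be independent of scales is a familiar way to model random covariance matrices (Barnard et al., 2000). We do not restrict how $C_i$, $\sigma_{1i}$ or the transition matrices depend on the other parameters.

Two specifications are *equivalent* if they give the same law to one participant's infinite series. A quantity is *identified* if it takes the same value in all equivalent specifications that satisfy the stated assumptions.

Call $o\in\mathbb R$ a *centre* of a law on $\mathbb H=\mathbb R\times(0,\infty)$ if the polar radius and angle about $(o,0)$ are independent. The point $(X_i,Y_i)$ has radius $\kappa_i$ and angle $\arccos\delta_i$ about the origin. Hence (B1) makes $0$ a centre of its law.

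LEMMA 1: *Assume (B1).*

*(a) The law of $(\beta_i,Y_i)$ is identified. If $B$ is identified, so are $AB$, $\mathbb E(A_iB_i)$ and $C$.*

*(b) If $o$ is a centre of the law of $(X_i,Y_i)$, some equivalent specification satisfying (B1) has $B_i+o$ in place of $B_i$.*

*(c) Two laws of independent $(B_i,\kappa_i,\delta_i)$ that give the same law of $(\beta_i,Y_i)$ extend to equivalent specifications.*

### 2.3 *Identification*

By Lemma 1(b), identification requires a unique centre. Uniqueness fails only in the smallest cases.

PROPOSITION 1: *A probability law on $\mathbb H$ with two distinct centres has at most two support points.*

The proposition does not settle the question, since $(X_i,Y_i)$ is observed only after adding the noise $B_i-B$, whose variance is unknown. The next theorem shows that this noise creates no further ambiguity about $B$. Let $\mathcal S$ be the support of $(\kappa_i,\delta_i)$.

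THEOREM 1: *Assume (B1) and (B2).*

*(a) If $\mathcal S$ has at least three points, then $B$, $C$, $AB$ and $\mathbb E(A_iB_i)$ are identified.*

*(b) If $\mathcal S$ has two points, they are identified when $\delta_i\equiv0$ or $\mathcal S=\{(\kappa,\delta),(\kappa,-\delta)\}$. Otherwise exactly two values of $B$ are compatible with the data.*

*(c) If $\mathcal S$ has one point, every real value of $B$ is compatible with the data.*

Individual correlations are not identified (Zhao and Luo, 2017, Theorem 1). Their distribution almost always is.

THEOREM 2: *Assume (B1) and (B2), and let $\mathcal S$ have at least three points. Two equivalent specifications have the same law of $(B_i,\kappa_i,\delta_i)$ unless, for some $d,\sigma>0$ and $\lambda\ge0$, they are the following pair:*

*(I) $\delta_i\equiv0$, $\ \kappa_i^2\sim\sigma^2\chi^2_d$, $\ B_i\sim\mathcal N(B,\lambda+\sigma^2)$;*

*(II) $\delta_i$ has density proportional to $(1-\delta^2)^{d/2-1}$, $\ \kappa_i^2\sim\sigma^2\chi^2_{d+1}$, $\ B_i\sim\mathcal N(B,\lambda)$.*

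*Laws (I) and (II) do extend to equivalent specifications.*

In this family, variation in confounding exactly imitates variation in the causal coefficient. The mean coefficient is the same in both descriptions.

### 2.4 *Extension to non-normal coefficients*

We now weaken (B2) to

(B2′) $\mathbb E\exp(a|B_i|)<\infty$ for some $a>0$.

All three distributions are then nonparametric.

THEOREM 3: *Assume (B1) and (B2′). The law of $(B_i,\kappa_i,\delta_i)$, the direct effect and both indirect effects are identified if either*

*(a) $\mathbb E\exp(\epsilon Y_i)=\infty$ for every $\epsilon>0$; or*

*(b) $Y_i$ is bounded, and the largest point of its support is not isolated in that support.*

Both conditions concern an observable distribution. Part (a) covers lognormal, inverse gamma and $F$ laws for $\kappa_i^2$, with any law for $\delta_i$. Part (b) covers every bounded continuous law for $Y_i$.

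### 2.5 *Estimation*

Suppose that $|B|\le K$ for a known $K$. Consider the laws of $(\beta_i,Y_i)$ allowed by (B1), (B2) and this bound. Choose one whose bounded Lipschitz distance from the empirical law of the $(\hat\beta_i,\hat Y_i)$ is within $1/N$ of the infimum. Let $\hat B_{\rm md}$ be its mean coefficient.

A simpler estimator uses the weighted means $\mathbb E_s(\cdot)=\mathbb E(Y_i^s\,\cdot)/\mathbb E(Y_i^s)$. Define

$$
\alpha_s=\mathbb E_s\beta_i,\qquad Q_s=\mathbb E_s(\beta_i^2+Y_i^2),\qquad D_s=Q_s-Q_{s+1}+2\,\mathbb E_s\beta_i^2-2\alpha_s\alpha_{s+1}.
$$

Under (B1), whenever the moments exist,

$$
\mathbb E_s\{\beta_i(\beta_i^2+Y_i^2)\}-\alpha_sQ_{s+1}=B\,D_s+c_2\,\alpha_{s+1}+c_1\,\alpha_s+c_0, \tag{3}
$$

where $c_0,c_1,c_2$ do not depend on $s$. Fix $0\le s_1<\dots<s_4$. Insert the sample moments of $(\hat\beta_i,\hat Y_i)$ into (3) at these four values, and solve the linear system. Let $\hat B_{\rm mm}$ be the coefficient of $D_s$.

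THEOREM 4: *(a) Under the conditions of Theorem 1(a) and $|B|\le K$, we have $\hat B_{\rm md}\to B$ in probability as $N,T\to\infty$ at any relative rate.*

*(b) Assume (B1), $\mathbb EB_i^6<\infty$ and $\mathbb E\kappa_i^{2s_4+6}<\infty$. Suppose that the matrix with rows $(D_s,\alpha_{s+1},\alpha_s,1)$, $s=s_1,\dots,s_4$, is nonsingular. If $T$ grows fast enough that using $(\hat\beta_i,\hat Y_i)$ for $(\beta_i,Y_i)$ changes the sample moments by $o_p(N^{-1/2})$, then $N^{1/2}(\hat B_{\rm mm}-B)$ is asymptotically normal with mean zero.*

The rank condition can hold. Let $\kappa_i$ be uniform on $(0,1)$, and let $\delta_i=\pm\delta\ne0$ with unequal probabilities. Then $D_s$, $\alpha_{s+1}$ and $\alpha_s$ are rational in $s$, with leftmost poles at $-4$, $-3$ and $-2$. The four functions are therefore linearly independent, and almost every choice of $s_1,\dots,s_4$ works.

## 3. Examples

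EXAMPLE 1 (*a misleading common correlation*): Let $\kappa_i=1$, and let $\delta_i$ equal $0.6$ or $0.8$ with equal probability. The two values of $(X_i,Y_i)$ lie on the line $x+y=1.4$, so $1.4$ is a second centre. A model with common correlation $-1/\sqrt2$ and mean coefficient $B+1.4$ thus fits perfectly. Its correlation has the wrong sign, and its bias is twice that of the unadjusted analysis. If $\delta_i$ takes any third value with positive probability, Theorem 1(a) applies and the ambiguity disappears.

EXAMPLE 2 (*Gaussian tails*): Let $\xi_1,\xi_2$ be independent standard normal variables. Take $B_i=0$ and $(X_i,Y_i)=(|\xi_1|,|\xi_2|)$. Alternatively, take $B_i=|\xi_1|$, $\delta_i=0$ and $\kappa_i=|\xi_2|$. Both choices satisfy (B1) and (B2′) and give the same $(\beta_i,Y_i)$. Their means $B$ differ, so normality cannot simply be deleted from Theorem 1.

EXAMPLE 3 (*exponential tails*): Let $G_1,G_2,G_3$ be independent gamma variables with unit scale and shapes $2,1,1$. Put

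$$
\kappa_i=G_1+G_2,\qquad \delta_i=\frac{G_1-G_2}{G_1+G_2},\qquad B_i=-G_3 .
$$

These are independent by the beta–gamma property. We have $Y_i^2=4G_1G_2$ and $\beta_i=G_1-G_2-G_3$, so

$$
\mathbb E\big(Y_i^{2\mathrm is}e^{\mathrm iu\beta_i}\big)=4^{\mathrm is}\,\Gamma(2+\mathrm is)\,\Gamma(1+\mathrm is)\,(1+u^2)^{-2-\mathrm is}.
$$

This is even in $u$. Replacing $(B_i,\delta_i)$ by $(-B_i,-\delta_i)$ therefore preserves the law of $(\beta_i,Y_i)$. The data cannot distinguish a mediator that inhibits the outcome in every participant from one that excites it in every participant. In particular, "every $\epsilon$" in Theorem 3(a) cannot be weakened to "some $\epsilon$".

## 4. Discussion

A common confounding correlation is not needed to identify population mediation effects. With a normal mediator coefficient, independence and three support points suffice. Some restriction linking $\kappa_i$ and $\delta_i$ is unavoidable, since otherwise the construction in Lemma 1(b) works for every $o$. Assumption (B1) is a substantive one, although (3) gives testable restrictions when more than four values of $s$ are used.

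Identification need not be stable. Suppose that $\delta_i\equiv0$ and that $Y_i$ is bounded. Take $\tilde\kappa_i=L$, $\tilde\delta_i=(1-Y_i^2/L^2)^{1/2}$ and $\tilde B_i=B_i-L$. As $L\to\infty$, the law of $(\tilde\beta_i,Y_i)$ approaches the true law while $\tilde B\to-\infty$. This is the reason for the bound in Theorem 4(a).

Our results concern long series, and we have not studied finite-sample performance. Under (B2′), we have not classified the laws of $Y_i$ that fall outside Theorem 3. Examples 2 and 3 show that some of them are exceptional.

## References

Barnard, J., McCulloch, R. and Meng, X.-L. (2000). *Statistica Sinica* **10**, 1281–1311.

Baron, R. M. and Kenny, D. A. (1986). *Journal of Personality and Social Psychology* **51**, 1173–1182.

Capitao-Miniconi, J. and Gassiat, E. (2022). Deconvolution of spherical data corrupted with unknown noise. arXiv:2203.00654.

Fulcher, I. R., Shi, X. and Tchetgen Tchetgen, E. J. (2019). *Epidemiology* **30**, 825–834.

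Gassiat, E., Le Corff, S. and Lehéricy, L. (2022). *Annals of Statistics* **50**, 303–323.

Gyotoku, Y. (2026). The independence-preserving property and planar web geometry. arXiv:2607.20646.

Imai, K., Keele, L. and Yamamoto, T. (2010). *Statistical Science* **25**, 51–71.

Kenny, D. A., Korchmaros, J. D. and Bolger, N. (2003). *Psychological Methods* **8**, 115–128.

Klein, R. and Vella, F. (2010). *Journal of Econometrics* **154**, 154–164.

Kolesár, M., Chetty, R., Friedman, J., Glaeser, E. and Imbens, G. W. (2015). *Journal of Business & Economic Statistics* **33**, 474–484.

Lewbel, A. (2012). *Journal of Business & Economic Statistics* **30**, 67–80.

Lukacs, E. (1955). *Annals of Mathematical Statistics* **26**, 319–324.

Milunovich, G. (2026). Identification through heteroskedasticity in one lemma. arXiv:2610.41361.

Rigobon, R. (2003). *Review of Economics and Statistics* **85**, 777–792.

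Sun, B. and Ye, T. (2023). *Statistica Sinica* **33**, 2593–2612.

Zhao, Y. and Luo, X. (2014). Estimating causal mediation effects under correlated errors. arXiv:1410.7217. Revised version in *Computational Statistics & Data Analysis* (2023).

Zhao, Y. and Luo, X. (2017). Granger mediation analysis of multiple time series with an application to fMRI. arXiv preprint. Revised version in *Biometrics* **75** (2019), 788–798.

# Supplementary Materials

## A Theory and Proof

We drop the index $i$ from $\kappa,\delta,X,Y,\beta$. Tildes denote a second specification. To *tilt* a law by a weight means to multiply it by that weight and renormalize. The constant $c>0$ may change between occurrences.

### A.1 Proof of Lemma 1

Let $\mathbf L_i=\begin{pmatrix}1&0\\B_i&1\end{pmatrix}$. Then

$$
(M_{it},R_{it})^\top=Z_{it}(A_i,\ C_i+A_iB_i)^\top+\mathbf L_i(E_{1it},E_{2it})^\top .
$$

The last term is a stable autoregression. Its transition matrices are the original ones conjugated by $\mathbf L_i$, and its innovation covariance is $\sigma_{1i}^2\begin{pmatrix}1&\beta\\\beta&\beta^2+Y^2\end{pmatrix}$.

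Call these matrices, together with $A_i$ and $C_i+A_iB_i$, the reduced form. It determines the law of the series, and least squares recovers it from the infinite series. Moreover, a reduced form and any value of $B_i$ determine exactly one set of structural parameters.

(a) The laws of $(\beta,Y)$, $A_i$ and $C_i+A_iB_i$ are therefore identified. For small $u$, (B1) gives

$$
\mathbb E(A_ie^{\mathrm iu\beta})/\mathbb E(e^{\mathrm iu\beta})=\mathbb E(A_ie^{\mathrm iuB_i})/\mathbb E(e^{\mathrm iuB_i}).
$$

The derivative at zero identifies $\operatorname{cov}(A_i,B_i)$. Hence $B$ determines $\mathbb E(A_iB_i)$, and then $C$.

(b) Keep the reduced form and replace $B_i$ by $B_i+o$. The new $\kappa$ and $\arccos\delta$ are the polar coordinates of $(X,Y)$ about $(o,0)$, so (B1) holds.

(c) Give all other reduced-form parameters the same fixed values in both specifications. □

### A.2 Proof of Proposition 1

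Identify the plane with $\mathbb C$, and rescale so that the centres are $0$ and $1$. Let $(r_j,\theta_j)$ be polar coordinates about $j$, and let $y$ be the height. Then

$$
r_1^2=r_0^2-2r_0\cos\theta_0+1,\qquad r_0^2=r_1^2+2r_1\cos\theta_1+1,\qquad \cot\theta_0=\cot\theta_1+1/y. \tag{4}
$$

Thus $\theta_0<\theta_1$ and $|r_0-r_1|\le1$, and $\theta_1-\theta_0\to0$ uniformly as $r_0\to\infty$. Reflection in the line $x=1/2$ exchanges the centres. Let $K_j\subset[0,\infty)$ and $\Theta_j\subset[0,\pi]$ be the supports of $r_j$ and $\theta_j$.

Step 1 treats bounded laws. Steps 2–5 show that no unbounded law has two centres.

*Step 1: bounded laws.* The support $S$, in the closed half-plane, is the image of $K_j\times\Theta_j$ for each $j$. A highest point of $S$ has radii $\bar r_j=\max K_j$. Write $\bar\theta_j$ for its angles. At fixed $r_0$, the radius $r_1$ increases strictly with $\theta_0$. Hence $\bar\theta_0=\max\Theta_0$.

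Let $r\in K_0$ with $0<r<\bar r_0$, and put $z=re^{\mathrm i\bar\theta_0}\in S$. Suppose that $r_1(z)<\bar r_1$. Moving $z$ outwards from $1$ to radius $\bar r_1$ gives a point of $S$. By (4), that point has $\theta_0>\bar\theta_0$, which is impossible. So $r_1(z)=\bar r_1$.

It follows that $r$ and $\bar r_0$ are the two roots of $t^2-2t\cos\bar\theta_0+1=\bar r_1^2$. Therefore

$$
r\bar r_0=1-\bar r_1^2. \tag{5}
$$

Since $r_0$ has no atom at zero, $K_0$ has at most two points. By symmetry, so does $K_1$.

The pair $(r_0,r_1)$ determines the point. We are thus done unless $K_0=\{r,\bar r_0\}$ and $K_1=\{r',\bar r_1\}$ both have two points. In that case the symmetric argument gives a point of $S$ with radii $(\bar r_0,r')$. Its angle about $0$ is some $\theta<\bar\theta_0$. The point $re^{\mathrm i\theta}\in S$ has $r_1<r_1(z)=\bar r_1$, so it also has $r_1=r'$. The product of the roots now gives $r\bar r_0=1-r'^2$, contradicting (5).

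*Step 2: tails of an unbounded law.* Put $F_j(L)=\mathbb P(r_j>L)>0$. Conditioning on a large radius shows that $\Theta_0=\Theta_1$. This set is not a single point, because $\theta_0<\theta_1$. Choose $a<b$ with $\mathbb P(\cos\theta_0<a)>0$ and $\mathbb P(\cos\theta_1>b)>0$.

By (4), $r_1\ge r_0-\cos\theta_0$ and $r_0\ge r_1+\cos\theta_1$. Independence gives $F_1(L-a)\ge cF_0(L)$ and $F_0(L+b)\ge cF_1(L)$. Iterating these bounds yields

$$
F_0(L+1)\ge cF_0(L)\quad\text{for all }L. \tag{6}
$$

Next, $\{r_0>L+2\}\subset\{r_1>L+1\}\subset\{r_0>L\}$. If $F_0(L+2)/F_0(L)\to1$ along a sequence $L\to\infty$, then along that sequence

$$
\mathbb E\theta_1-\mathbb E\theta_0=\mathbb E(\theta_1\mid r_1>L+1)-\mathbb E(\theta_0\mid r_0>L)\to0 .
$$

This contradicts $\theta_0<\theta_1$. Hence, for some $q<1$,

$$
F_0(L+2)\le qF_0(L)\quad\text{for all large }L. \tag{7}
$$

*Step 3: the law has a density.* Let $\zeta_j=\operatorname{artanh}(\cos\theta_j)$, with law $\nu_j$. Since $e^{\zeta_j}=(r_j+x-j)/y$ and $2x=r_0^2-r_1^2+1$, we have

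$$
\zeta_0-\zeta_1=\log\frac{r_0+r_1+1}{r_0+r_1-1}.
$$

Let $w(t)=\min\{1,\max(t,0)\}$, and let $\mathbb E^L$ denote expectation after tilting by $w(r_1-L)$. By (6), the normalizing constant satisfies $n_L\ge F_0(L+2)\ge cF_0(L-1)$. By (7), $\mathbb E^L|r_1-L|\le c$. Consequently, for large $L$,

$$
\mathbb E^L|\zeta_0-\zeta_1-1/L|\le cL^{-2}. \tag{8}
$$

Under the tilt, $\zeta_1$ still has law $\nu_1$. The law of $\zeta_0$ becomes $W_L\nu_0$, where

$$
W_L(\zeta)=n_L^{-1}\,\mathbb E\,w\big\{(r_0^2-2r_0\tanh\zeta+1)^{1/2}-L\big\}.
$$

The integrand vanishes unless $r_0>L-1$. It is $1$-Lipschitz in $\zeta$, because $|\partial r_1/\partial\zeta_0|=\sin\theta_0\sin\theta_1$. The functions $W_L$ are therefore uniformly bounded and uniformly Lipschitz.

A subsequence converges locally uniformly to a bounded Lipschitz function $W$, and (8) gives $\nu_1=W\nu_0$. Put $\Delta_L=W_L-W$. For all large $L$,

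$$
\int\Delta_L^2\,d\nu_0=\int\Delta_LW_L\,d\nu_0-\int\Delta_L\,d\nu_1=\mathbb E^L\{\Delta_L(\zeta_0)-\Delta_L(\zeta_1)\}\le c/L .
$$

Thus $W_L\nu_0$ is within $cL^{-1/2}$ of $\nu_1$ in total variation.

Let $\varphi$ be a smooth probability density supported in $[0,1]$. Put $\varphi_h=h^{-1}\varphi(\cdot/h)$ and $g_h=\nu_1*\varphi_h$. For small $h$ and $0<\epsilon\le2h$, take $L=1/\epsilon$. The total variation bound and (8) give

$$
\|g_h(\cdot-\epsilon)-g_h\|_1\le c\epsilon^2/h+c\epsilon^{1/2}\le ch^{1/2}.
$$

Both $g_h$ and $g_{h/2}$ are therefore within $ch^{1/2}$ of $\nu_1*\varphi_h*\varphi_{h/2}$ in $L^1$. So $(g_{2^{-n}})$ is Cauchy in $L^1$, and $\nu_1$ has a density. By symmetry, so does $\nu_0$.

Given $r_0$, the radius $r_1$ is a smooth function of $\theta_0$ with positive derivative. Hence $r_1$ has a density as well. The law thus has a Lebesgue density $f$, with

$$
f=a_0(r_0)h_0(\theta_0)=a_1(r_1)h_1(\theta_1)\quad\text{almost everywhere.} \tag{9}
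$$

Here the $a_j$ are locally integrable, and $h_j$ is the density of $\theta_j$.

*Step 4: the density is locally bounded away from zero.* Let $U$ be the open set of points near which $f$ is essentially bounded away from zero. By (9), $U$ is a product set in both coordinate systems.

A Steinhaus-type argument shows that $U$ is nonempty. Choose $\epsilon>0$ and a point $z$ off the semicircle with diameter $[0,1]$, such that $r_0(z)$ and $\theta_0(z)$ are Lebesgue density points of $\{a_0>\epsilon\}$ and $\{h_0>\epsilon\}$. Near $z$, both $r_0$ and $\theta_0$ have nonzero derivatives along circles about $1$ and along rays from $1$.

Consequently, arcs of either kind that have a suitably small fixed length, and are centred close enough to $z$, lie for at least half their length in $\{a_0h_0>\epsilon^2\}$. Integrating (9) along these arcs bounds $a_1$ below near $r_1(z)$, and $h_1$ below near $\theta_1(z)$. So $z\in U$.

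A component of $U$ is an open rectangle in both systems. If it had a boundary in $\mathbb H$, that boundary would contain an arc of a circle about $0$ or a segment of a ray from $0$. It would also lie in finitely many circles about $1$ and rays from $1$. This is impossible, so $U=\mathbb H$. The logarithms of all four factors in (9) are thus locally integrable.

*Step 5: the functional equation.* The logarithm of (9) is an Abelian functional equation of a planar web. Gyotoku (2026) develops the connection between such equations and independence. We solve this one directly, in the sense of distributions.

Write $\log h_j(\theta)=u_j(\cos\theta)$, and put

$$
p_j(\theta)=\sin^3\theta\;u_j'(\cos\theta),\qquad q_j(\theta)=\sin^4\theta\;u_j''(\cos\theta).
$$

Use $(r_0,r_1)$ as coordinates, with $\partial_j=\partial/\partial r_j$. Let $t_j=\cos\theta_j$ and $\gamma=\theta_1-\theta_0$. From (4),

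$$
\begin{aligned}
\partial_1t_0&=-r_1/r_0,&\partial_0t_0&=(r_1/r_0)\cos\gamma,&\partial_0\partial_1t_0&=r_1/r_0^2,\\
\partial_0t_1&=r_0/r_1,&\partial_1t_1&=-(r_0/r_1)\cos\gamma,&\partial_0\partial_1t_1&=-r_0/r_1^2.
\end{aligned}
$$

Also $r_0=\sin\theta_1/\sin\gamma$ and $r_1=\sin\theta_0/\sin\gamma$. Apply $\partial_0\partial_1$ to the logarithm of (9), which removes the radial terms. After multiplying by $\sin^2\theta_0\sin^2\theta_1$, we obtain

$$
\{p_0(\theta_0)+p_1(\theta_1)\}\sin\gamma=\{q_0(\theta_0)-q_1(\theta_1)\}\cos\gamma,\qquad 0<\theta_0<\theta_1<\pi .
$$

With $k_0=q_0+\mathrm ip_0$ and $k_1=q_1-\mathrm ip_1$, this reads

$$
\operatorname{Re}\big[\{k_0(\theta_0)-k_1(\theta_1)\}e^{\mathrm i(\theta_1-\theta_0)}\big]=0. \tag{10}
$$

The operator $\partial^2/\partial\theta_0^2+1$ removes the $k_1$ term. Varying $\theta_1$ then shows that it annihilates $k_0(\theta_0)e^{-\mathrm i\theta_0}$. So $k_0=a+be^{2\mathrm i\theta}$ for complex constants $a,b$. Similarly, $k_1=a'+b'e^{-2\mathrm i\theta}$.

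Substitution in (10) gives $a'=a$ and $b'=\bar b$. Hence $k_0-\bar k_1$ is a purely imaginary constant. Its real part shows that $u_0'-u_1'$ is constant. Its imaginary part shows that $\sin^3\theta\,(u_0'-u_1')$ is constant too.

Therefore $u_0'=u_1'$, and $\theta_0$ and $\theta_1$ have the same law. This contradicts $\theta_0<\theta_1$. □

### A.3 Laws with a normal component

LEMMA A.1: *Let $(V,Y)$ be a random point of $\mathbb H$, let $\xi$ be an independent standard normal variable, and let $\sigma>0$. If $0$ is a centre of the law of $(V+\sigma\xi,Y)$, then its angle has density proportional to $\sin^{d-1}\theta$ for some $d>0$.*

*Proof.* Take $\sigma=1$. Let $r$ be the radius, and put $\tau=(V+\xi)/Y=\cot\theta$. Conditioning on $(V,Y)$ shows that $\tau$ has a positive lower semicontinuous density. The angle thus has full support, so independence gives $\mathbb P(Y<\epsilon)>0$ for every $\epsilon>0$. The same conditioning now gives $r$ a positive lower semicontinuous density on $(0,\infty)$.

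The joint density is therefore $f=\exp\{\ell(\log r)+\eta(\tau)\}$, where $\ell$ and $\eta$ are locally integrable and

$$
\int e^{\ell(t)+2t}\,dt<\infty,\qquad \int\frac{e^{\eta(\tau)}}{1+\tau^2}\,d\tau<\infty. \tag{11}
$$

For fixed $y$, the function $e^{x^2/2}f(x,y)$ is a Laplace transform of a positive measure. It is log-convex, so $\partial_x^2\log f\ge-1$.

Average $\log f(e^{-v}x,e^{-v}y)$ against a smooth density on $0\le v\le1$. This preserves the inequality, leaves $\eta$ unchanged and makes $\ell$ smooth. By Jensen's inequality it also preserves (11). Multiplying the inequality by $y^2$ gives, for each $t=\log r$,

$$
\eta''(\tau)+\frac{\tau^2\ell''(t)+(1-\tau^2)\ell'(t)}{(1+\tau^2)^2}\ge-e^{2t}, \tag{12}
$$

as distributions in $\tau$.

Test (12) against a nonnegative bump function supported in $(2,3)$. This gives $\ell''\ge a(\ell'-b)$ on $t\le0$, for some $a>0$ and real $b$. Thus $e^{-at}(\ell'-b)$ is nondecreasing there, and $\ell'$ is bounded above as $t\to-\infty$. By (11), $m=\limsup_{t\to-\infty}\ell'(t)\ge-2$. So $m$ is finite.

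There are points $t_n\to-\infty$ with $\ell'(t_n)\to m$ and $\ell''(t_n)\to0$. To find them, use the mean value theorem if $\ell'$ converges, and local maxima of $\ell'$ otherwise. Passing to the limit in (12) shows that

$$
\psi(\tau)=\eta(\tau)+\tfrac m2\log(1+\tau^2)
$$

is convex. A nonconstant convex function grows at least linearly in one direction, which (11) forbids. Hence $\psi$ is constant and $e^\eta\propto\sin^m\theta$. Integrability gives $d=m+1>0$. □

### A.4 Proof of Theorem 1

Take two specifications with the same law of $(\beta,Y)$. Label them so that $\sigma^2=\operatorname{var}B_i-\operatorname{var}\tilde B_i\ge0$, and put $o=B-\tilde B$. Cancelling the common normal factor in the characteristic functions gives

$$
(\tilde X,\tilde Y)\overset{d}{=}(X+o+\sigma\xi,\ Y), \tag{13}
$$

with $\xi$ standard normal and independent of $(X,Y)$.

Suppose that $\sigma>0$. By Lemma A.1, $Y$ has a density, and the law in (13) is symmetric about the vertical axis. Cancelling $\sigma\xi$ shows that $(X+o,Y)$ is symmetric as well. Reflection in the line $x=-o$ then carries the centre $0$ of $(X,Y)$ to the centre $-2o$. The support is infinite, so Proposition 1 gives $o=0$.

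Suppose that $\sigma=0$. Then $-o$ is a centre of $(X,Y)$, and $o$ is a centre of $(\tilde X,\tilde Y)$.

Together with Lemma 1(b), these cases show that the compatible mean coefficients are exactly the sums of $B$ and a centre of $(X,Y)$. Part (a) now follows from Proposition 1 and Lemma 1(a). Part (c) holds because every real number is a centre of a point mass.

For (b), a two-point law has independent polar coordinates exactly when one coordinate is constant. The line through the two points supplies one centre, unless their heights are equal. Their perpendicular bisector supplies one centre, unless their abscissae are equal. The two centres differ when both exist. Since $0$ is a centre, equal heights mean $\mathcal S=\{(\kappa,\pm\delta)\}$, and equal abscissae mean $\delta\equiv0$. □

### A.5 Proof of Theorem 3

Under (B2′), the characteristic function of $B_i$ near zero determines its law. By Lemma 1(a), it therefore suffices to identify the law of $(X,Y)$.

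(a) Put $\rho=(\beta^2+Y^2)^{1/2}$, so that $|\rho-\kappa|\le|B_i|$. Compare the tilts by $\exp\{\epsilon\min(\rho,L)\}$ and by $\exp\{\epsilon\min(\kappa,L)\}$.

Under the second tilt, $(B_i,\delta)$ keeps its law. Also $\kappa\to\infty$ in probability as $L\to\infty$, because $\mathbb Ee^{\epsilon\kappa}\ge\mathbb Ee^{\epsilon Y}=\infty$. Hence $\beta/\rho$ converges in law to $\delta$.

The ratio of the two weights lies between $e^{-\epsilon|B_i|}$ and $e^{\epsilon|B_i|}$. By (B2′), the total variation distance between the tilts tends to zero as $\epsilon\to0$, uniformly in $L$. The law of $\beta/\rho$ under the first tilt is observable. Letting $L\to\infty$ and then $\epsilon\to0$ thus identifies the law of $\delta$.

Finally, $\log Y=\log\kappa+\frac12\log(1-\delta^2)$ is a sum of independent terms. The second term is nonpositive, so its characteristic function extends analytically to a half-plane and cannot vanish on a real interval. Division on a dense set identifies the law of $\kappa$.

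(b) Let $\mu,\tilde\mu$ be the laws of $(X,Y)$ in two equivalent specifications. Independence and the boundedness of $Y$ imply that both have compact support. Let $S$ be the support of $\mu$, let $y_*$ be its greatest height, and let $\bar\kappa$ be its greatest radius. The highest points of $S$ are among $(\pm x_*,y_*)$, where $x_*=(\bar\kappa^2-y_*^2)^{1/2}$.

Let $\pi_\epsilon$ be the law of $X$ given $Y>y_*-\epsilon$, and define $\tilde\pi_\epsilon$ likewise. We eliminate the noise by cross-multiplying characteristic functions, as in Gassiat et al. (2022). The identity obtained for small horizontal frequencies extends by analyticity. It gives $\mu*\tilde\pi_\epsilon=\tilde\mu*\pi_\epsilon$, with convolution in the horizontal direction. Along a subsequence $\epsilon\to0$,

$$
\mu*\tilde\pi=\tilde\mu*\pi, \tag{14}
$$

where $\pi$ and $\tilde\pi$ are probability laws on $\{\pm x_*\}$ and $\{\pm\tilde x_*\}$.

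If $\tilde\pi$ is a translate of $\pi$, then $\tilde\mu$ is a horizontal translate of $\mu$. Their supports are infinite, so Proposition 1 gives $\mu=\tilde\mu$.

Suppose otherwise. After relabelling, $x_*>0$ and $\pi$ has masses $p,q>0$ at $x_*,-x_*$. In a thin strip below height $y_*$, the law $\mu$ consists of two pieces close to $\pm x_*$. Shift these pieces to the vertical axis, and write them as $p\mu_+$ and $q\mu_-$. We claim that $\mu_+=\mu_-$.

If $\tilde\pi$ is a point mass, (14) writes $\mu$ as the convolution of $\pi$ with a positive measure. Within the strip that measure must lie near the vertical axis, so it equals both $\mu_+$ and $\mu_-$. If $\tilde\pi$ has two atoms, define $\tilde p,\tilde q,\tilde\mu_\pm$ in the same way. There are two cases.

- If $\tilde x_*\ne x_*$, the pieces of (14) near $\tilde x_*+x_*$ and $\tilde x_*-x_*$ give $\mu_+=\tilde\mu_+=\mu_-$.
- If $\tilde x_*=x_*$, then $p\ne\tilde p$. The outer pieces give $\mu_\pm=\tilde\mu_\pm$, and the middle piece gives $(p\tilde q-\tilde pq)(\mu_+-\mu_-)=0$.

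This proves the claim. Every point $(x,y)\in S$ near the top therefore has a partner in $S$, at the same height, whose abscissa has modulus $2x_*-|x|$.

At height $ty_*$, points of $S$ satisfy $tx_*\le|x|\le a(t)$, where $a(t)=(\bar\kappa^2-t^2y_*^2)^{1/2}$. The function $a(t)-(2-t)x_*$ is strictly concave and vanishes at $t=1$. It thus has a fixed strict sign for $t<1$ close to $1$.

If the sign is negative, no such $t\bar\kappa$ is in the support of $\kappa$. Otherwise $S$ would contain a point with $|x|=tx_*$, whose partner would have modulus greater than $a(t)$. So every point just below the top has radius $\bar\kappa$, and hence $|x|>x_*$.

If the sign is positive, no point just below the top has $|x|=a(t)$, because its partner would have modulus less than $tx_*$. The angles of the highest points are then isolated in the angular support. So every point just below the top has $|x|=tx_*<x_*$.

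In neither case can a point and its partner both meet the requirement. Hence $S$ has no points just below the top, and $y_*$ is isolated in the support of $Y$. This contradicts the hypothesis. □

### A.6 Proof of Theorem 2

Tilting by $Y^s=\kappa^s(1-\delta^2)^{s/2}$ preserves the independence of $B_i$, $\kappa$ and $\delta$. For an integer $k\ge0$, it follows that

$$
\mathbb E_s(\kappa^2X^k)=\mathbb E_{s+k}(\kappa^2)\,\mathbb E_s(X^k), \tag{15}
$$

whenever the moments exist. Indeed, both sides equal $\mathbb E(\kappa^{s+k+2})\,\mathbb E_s(\delta^k)/\mathbb E(\kappa^s)$.

By Theorem 1, $o=0$ in (13). If $\sigma=0$, the two laws agree. Otherwise rescale so that $\sigma=1$. The laws of $B_i$ and $\tilde B_i$ differ, so Theorem 3(a) forces $Y$ to have an exponential moment. All moments below are therefore finite.

Let $d$ be as in Lemma A.1, and put $n=s+d$. Under $\mathbb E_s$, the angle of $(\tilde X,\tilde Y)$ has density proportional to $\sin^{n-1}\theta$. Integration by parts in $\theta$, one monomial at a time, gives

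$$
n\,\mathbb E_s\{\tilde XP(\tilde X)\}=\mathbb E_s\{\tilde Y^2P'(\tilde X)\}
$$

for every odd polynomial $P$.

Take the Hermite polynomial $P=H_{2j+1}$. Recall that $xH_k=H_{k+1}+kH_{k-1}$, $H_k'=kH_{k-1}$ and $\mathbb EH_k(x+\xi)=x^k$. Put $w_j(s)=\mathbb E_s(X^{2j})/(2j-1)!!$, with $w_0=1$. Then (13) gives

$$
\mathbb E_s(Y^2X^{2j})/(2j-1)!!=n\{w_{j+1}(s)+w_j(s)\}. \tag{16}
$$

In particular, $\mathbb E_sY^2=n\{1+w_1(s)\}$.

Combine (16) first with $\mathbb E_s(Y^2X^{2j})=\mathbb E_s(Y^2)\,\mathbb E_{s+2}(X^{2j})$, and then with (15) and $\kappa^2=X^2+Y^2$. This gives two recursions:

$$
\begin{aligned}
w_{j+1}(s)&=\{1+w_1(s)\}\,w_j(s+2)-w_j(s),\\
w_{j+1}(s)&=\Big\{w_1(s+2j)+\frac{2j}{n+2j+1}\Big\}\,w_j(s).
\end{aligned}
$$

At $j=1$, they imply $w_1(s+2)=w_1(s)(n+5)/(n+3)$. So there is a constant $v\ge0$ such that, for even $s\ge0$,

$$
w_1(s)=v(n+3),\qquad w_2(s)=2v+v^2(n+3)(n+5).
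$$

At $j=2$, the first recursion gives

$$
w_3(s)=v^2(6n+26)+v^3(n+3)(n+5)(n+7).
$$

The second gives the same expression plus $8v/(n+5)$. Hence $v=0$, and $X=0$ almost surely.

Now $\mathbb E_sY^2=s+d$ for all even $s\ge0$. These moments determine $Y^2\sim\chi^2_d$, which is law (I). By (13), $\tilde X$ is standard normal and independent of $\tilde Y$. The beta–gamma property turns this into law (II). Conversely, (I) and (II) give the same law of $(\beta,Y)$, so Lemma 1(c) applies. □

### A.7 Proof of Theorem 4

(a) We have $\mathbb E\min\{1,\|(\hat\beta_i,\hat Y_i)-(\beta_i,Y_i)\|\}\to0$ as $T\to\infty$. The empirical law, and hence the fitted law, therefore converges in probability to the true law $P$ of $(\beta,Y)$. It suffices to show that if admissible laws $P_n$ converge weakly to $P$, then their mean coefficients converge to $B$.

A normal component of variance $\lambda_n$ bounds the density of $\beta$ by $(2\pi\lambda_n)^{-1/2}$. Tightness of $(P_n)$ thus bounds the variances $\lambda_n$. The means are bounded by $K$, so the laws of $B_i$, $X$ and $\kappa$ are tight.

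Any subsequential limit consists of independent $B_i$, $\kappa\ge0$ and $\delta\in[-1,1]$, with $B_i$ normal, and it generates $P$. Since $Y>0$ under $P$, the limit has $\kappa>0$ and $|\delta|<1$ almost surely. By Section A.4, its mean coefficient is $B$.

(b) Put $V=\beta-B$. Let $\lambda$ and $m_3$ be the second and third central moments of $B_i$. Under $\mathbb E_s$, the difference $V-X$ has mean zero and is independent of $(X,Y)$. Equation (15) with $k=1$ therefore becomes

$$
\mathbb E_s\{V(V^2+Y^2)\}-\mathbb E_s(V)\,\mathbb E_{s+1}(V^2+Y^2)=2\lambda\,\mathbb E_s(V)+m_3 .
$$

Expanding $V=\beta-B$ gives (3), with $c_2=2B^2$, $c_1=2(\lambda-B^2)$ and $c_0=m_3-2\lambda B$.

By the rank condition, $\hat B_{\rm mm}$ is a smooth function of finitely many sample moments near their limits. The moment conditions give these sample moments finite variances when they are computed from $(\beta_i,Y_i)$. The first-stage error is negligible by assumption. The central limit theorem and the delta method complete the proof. □
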